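# Exact Hold-Out Requirements for PAC-Bayes Certificates in Learned Inductive Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes conformal prediction pays for a learned score function with a KL divergence, but calibrates its threshold at no charge. Thresholds are the standard example of what PAC-Bayes cannot learn, so one may hope that calibration removes the need to set data aside for the prior. We determine how much data must in fact be set aside. The task is to attain miscoverage $\alpha+\varepsilon$ while matching, up to a constant factor, the volume of the best set of miscoverage $\alpha$ in a given class. We study the minimax failure probability with $n$ held-out points and any finite number of calibration points. For affine orbits of a convex body there are three regimes. The failure probability is $0$ if the center is known and the shapes have bounded eccentricity. It is exactly $\alpha^n$ if the center must also be learned, in every dimension. It is at least $(1-\varepsilon)^n$ as soon as the eccentricity is unbounded. These lower bounds hold for arbitrary scores, and even for priors that know the data distribution. For linear regression and for centered ellipsoids, we obtain the failure probability exactly as a binomial tail.

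## 1 Introduction

Inductive conformal prediction (ICP) turns a score function into prediction sets with guaranteed coverage. The size of these sets depends on the score, which makes it attractive to learn the score from the calibration data. Sharma et al. [1] showed how to do so safely. They learn a posterior over scores within a KL budget around a prior, and they calibrate a separate threshold for each score. Their guarantee requires no hold-out set. Their best empirical results, however, use a prior trained on held-out data.

This construction has an unusual feature: one real parameter, the threshold, is fitted to the data without appearing in the divergence. Livni and Moran [2] proved that learning a single threshold can force the divergence to be arbitrarily large. The method of [1] thus gets for free precisely the parameter behind the best-known limitation of PAC-Bayes.

We ask how far this advantage extends. *Can efficient prediction sets be learned without holding out data for the prior? If not, how many points are needed?*

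**Contributions.**

1. We classify all families of prediction sets generated from a convex body by an affine group containing the dilations. To reach failure probability $\delta$, such a family needs no held-out data, about $\log\delta/\log\alpha$ points, or on the order of $\log(1/\delta)/\varepsilon$ points (Theorem 1). Without the calibrated threshold, the first two regimes disappear (Proposition 1).
2. We compute the minimax failure probability exactly for linear regression and for centered ellipsoids (Theorem 2). Ellipsoids in $\mathbb R^d$ need order $d/\varepsilon$ held-out points, although they have order $d^2$ parameters.
3. We give one algorithm, within the framework of [1], that attains all the upper bounds (Algorithm 1).

## 2 Background: Learned ICP with a KL Budget

**Prediction sets.** Examples $z=(x,y)$, with $y\in\mathbb R^d$, are drawn i.i.d. from a distribution $\mathcal D$ with a Lebesgue density. We consider two settings. In the first there is no covariate, and $y$ can be read as the residual of a frozen predictor. In the second, $x\in\mathbb R^p$ and $d=1$.

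A *learner* receives a held-out set $D_0$ of $n$ points and a calibration set $D_N$ of $N$ points. It has a measurable, extended real-valued score $s(x,y;\theta)$, with $\theta$ in a standard Borel space. From both sets it computes a posterior $Q$ over $\theta$ and thresholds $\tau_\theta$, and it predicts

$$C_\theta(x)=\{y: s(x,y;\theta)\le\tau_\theta\},\qquad\theta\sim Q .$$

In [1] and in our algorithm, $\tau_\theta$ is the $k$-th largest score on $D_N$. Our lower bounds allow any threshold rule. Writing $|\cdot|$ for volume, let

$$\mathcal L_{\rm cov}(Q)=\mathbb E_{\theta\sim Q}\,\mathbb P_{\mathcal D}\big(y\notin C_\theta(x)\big),\qquad \mathcal L_{\rm eff}(Q)=\mathbb E_{\theta\sim Q}\,\mathbb E_{\mathcal D}|C_\theta(x)| .$$

**Benchmark.** Let $\mathcal S$ be a class of prediction sets, each with a volume $|S|$ that does not depend on $x$. Put

$$\mathrm{OPT}=\inf\{|S|:S\in\mathcal S,\ \mathcal D(S)\ge1-\alpha\}.$$

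This is positive because $\mathcal D$ has a density. Fix $\alpha\in(0,1)$, $\varepsilon\in(0,1-\alpha)$ and $K>1$. The learner *succeeds* if

$$\mathcal L_{\rm cov}(Q)\le\alpha+\varepsilon\qquad\text{and}\qquad\mathcal L_{\rm eff}(Q)\le K\cdot\mathrm{OPT}.$$

Its prediction sets need not belong to $\mathcal S$.

**Priors.** A learner has *bounded divergence* if, for some $b<\infty$,

$$\mathbb E\,\mathrm{KL}(Q\|P)\le b\qquad\text{for every }\mathcal D. \tag{1}$$

We call $P$ a *split prior* if it depends only on $D_0$, and an *oracle prior* if it may also depend on $\mathcal D$. Every learner that obeys the KL constraint of [1] satisfies (1) with a split prior.

Define $\delta_{\rm split}(n)$ as the infimum of $\sup_{\mathcal D}\mathbb P(\text{failure})$ over all $N$ and all learners of bounded divergence with a split prior. Define $\delta_{\rm oracle}(n)\le\delta_{\rm split}(n)$ in the same way with oracle priors. Finally, write

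$$\beta_q(n)=\mathbb P\big(\mathrm{Bin}(n,\varepsilon)\le q-1\big),\qquad\text{so that}\quad\beta_1(n)=(1-\varepsilon)^n .$$

## 3 Related Work

**Learning score functions.** Bai et al. [3] control learned conformal predictors by uniform convergence. Cho and Awan [4] use differential privacy to train and calibrate on the same data. Our benchmark, a restricted class of sets with slack in coverage, follows Scott and Nowak [5] and Gao et al. [6]. These works do not ask how much data a PAC-Bayes prior needs.

**Limits of PAC-Bayes.** Livni and Moran [2] prove their impossibility result with the Ramsey method of Alon et al. [7]. Our Lemma 4 adapts that method, including its binary search step. Their hard class is nested, so a single calibrated score learns it with zero divergence. We therefore need different instances, which remain hard when the threshold is free. Dziugaite et al. [8] show that a split prior can outperform the best prior that depends only on the distribution.

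**Learning with public data.** Held-out points play the role of public data in private learning. For binary classification, Alon, Bassily and Moran [9] show that about $\mathrm{VC}/\varepsilon$ public points suffice. They also prove a dichotomy: a class needs either none or $\Omega(1/\varepsilon)$. Proposition 1 is an analogue of their lower bound. Calibration creates a third regime, and we obtain exact failure probabilities, including their dependence on dimension.

Bie, Kamath and Singhal [10] use one public point to center a Gaussian and $d+1$ points to precondition it. Our upper bounds apply this idea without distributional assumptions, using the statistically equivalent blocks of Tukey and Fraser [11, 12].

## 4 Hold-Out Bounds for PAC-Bayes Conformal Prediction

Let $B\subset\mathbb R^d$ be a convex body with the origin in its interior. Let $G$ be any group of invertible affine maps that contains the dilations $y\mapsto ty$, $t>0$. We take $\mathcal S=\{gB:g\in G\}$. Balls, axis-aligned boxes and ellipsoids, centered or not, are all of this form.

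Let $G_1$ consist of the linear maps in $G$ with determinant $\pm1$. It describes how the shape can vary at fixed volume.

**Theorem 1 (Three regimes).** *Let $\delta(n)$ denote either $\delta_{\rm split}(n)$ or $\delta_{\rm oracle}(n)$. For every $K>1$ and $n\ge0$:*

*(a) If $G_1$ is bounded and $G$ is linear, then $\delta(n)=0$.*

*(b) If $G_1$ is bounded and $G$ is not linear, then $\delta(n)=\alpha^n$.*

*(c) If $G_1$ is unbounded, then $(1-\varepsilon)^n\le\delta(n)\le\beta_d(n)$. If $G$ is also linear, the upper bound improves to $\beta_{d-1}(n)$.*

All proofs are in Appendix A. Part (b) includes the score $|y-\theta|$, which only learns an intercept. With no held-out data, every learner of bounded divergence fails at this task with probability arbitrarily close to one, however large $N$ and $K$ are. Yet a single held-out point inside an optimal set is enough, in any dimension and for any $\varepsilon$.

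In regime (c), typical points no longer suffice. The prior needs points from a part of the distribution of mass about $\varepsilon$. The next theorem counts them.

**Theorem 2 (Exact failure probabilities).** *For every $K>1$ and $n\ge0$:*

*(a) Let $\mathcal S$ be the class of regression bands $\{|y-\langle a,x\rangle|\le t\}$, with $a\in\mathbb R^p$ and $t>0$. Then $\delta_{\rm split}(n)=\beta_p(n)$. If $p\varepsilon<1-\alpha$, then also $\delta_{\rm oracle}(n)=\beta_p(n)$.*

*(b) Let $\mathcal S$ be the class of centered ellipsoids in $\mathbb R^d$, $d\ge2$. Then $\delta_{\rm split}(n)=\beta_{d-1}(n)$. The same holds for the class of all convex bodies containing the origin.*

By standard binomial estimates, when $\varepsilon,\delta\le1/2$ the least $n$ with $\beta_q(n)<\delta$ is $\Theta\big((q+\log(1/\delta))/\varepsilon\big)$. In (b), the held-out points determine $d-1$ directions and the threshold supplies the last.

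The first two regimes of Theorem 1 are due to calibration.

**Proposition 1 (No calibrated threshold).** *Suppose $C_\theta$ must be a function of $\theta$ alone. Then $\delta_{\rm oracle}(n)\ge(1-\varepsilon)^n$ for every $G$ as above.*

## 5 Algorithmic Implementation

### 5.1 Merging all scales into finitely many scores

A calibrated threshold lets the prior act as though it knew OPT. Fix $\lambda>1$ with $\lambda^4\le K$, and fix $\varepsilon'\in(0,\varepsilon)$. Suppose that $D_0$ and a guess $v>0$ determine a list of $F$ prediction sets, each of volume at most $\lambda v$ at every $x$. The length $F$ must not depend on $v$ or on the values in $D_0$.

**Algorithm 1.**

1. For each $m\in\mathbb Z$, let $A_{m,1},\dots,A_{m,F}$ be the list for $v=\lambda^m$.
2. Choose an integer $r$ with $1-\lambda^{-r}\ge1/\lambda$. For each residue $c$ modulo $r$ and each $f\le F$, define the score
$$s_{c,f}(z)=\inf\{\lambda^m:\ m\equiv c \pmod r,\ z\in A_{m,f}\}.$$
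3. Let $P$ be uniform on these $rF$ scores.
4. Calibrate each score at its $k$-th largest value on $D_N$, where $k=\lceil N(\alpha+(\varepsilon+\varepsilon')/2)\rceil$.
5. Let $Q$ be the point mass on a score with the smallest threshold.

**Lemma 1 (Lists suffice).** *Let $S\in\mathcal S$ satisfy $\mathcal D(S)\ge1-\alpha$ and $|S|\le\lambda\,\mathrm{OPT}$. Suppose that, with probability at least $1-\delta_0$, the list for every $v\ge|S|$ contains a set of mass at least $1-\alpha-\varepsilon'$. Then Algorithm 1 has $\mathrm{KL}(Q\|P)=\log(rF)$, and it fails with probability at most*

$$\delta_0+(rF+1)\,e^{-N(\varepsilon-\varepsilon')^2/2}.$$

### 5.2 Practical considerations

The divergence $\log(rF)$ does not grow with $N$, whereas the budget in [1] grows linearly. The posterior therefore meets that budget once $N$ is large. For regression, the lists in Appendix A.1 give divergence $O(p\log n+p^2)$ at fixed $K$. For general convex bodies they are far longer, and we make no claim of computational efficiency.

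## 6 Numerical Illustration

We ran no experiments. The table evaluates our formulas at $\alpha=0.1$ and $\varepsilon=0.01$. It gives the least $n$ with $\delta_{\rm split}(n)<0.05$, which does not depend on $K$.

| Benchmark class | $\delta_{\rm split}(n)$ | Held-out points |
|---|---|---|
| Centered balls, any dimension | $0$ | 0 |
| Balls with unknown center, any dimension | $\alpha^n$ | 2 |
| One regression slope, or centered ellipses | $\beta_1(n)$ | 299 |
| Two slopes, or centered ellipsoids in $\mathbb R^3$ | $\beta_2(n)$ | 473 |

## 7 Conclusion

A calibrated threshold removes the cost of learning the volume of a prediction set. Learning its location or an unbounded shape parameter still requires held-out data, and we have determined how much.

**Limitations.** The lower bounds are worst-case statements. Their distributions span a very large range of scales, of tower type for oracle priors. They apply to learners satisfying (1), and do not rule out certificates based on uniform convergence. We optimize $n$ while leaving $N$ and $b$ free. In regime (c), the exact value for a general group remains open.

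**Future work.** It would be useful to determine the joint trade-off between $n$, $N$ and $b$, and the effect of calibrating several thresholds.

## A Proofs

We first record a fact about $G$. Suppose $g(y)=Ay+w$ belongs to $G$. Conjugating by a dilation gives $y\mapsto Ay+tw$, and composing with $g^{-1}$ gives translation by $(t-1)w$. Hence $G$ contains the translations by all multiples of $w$, and it contains $A$. We normalize $|B|=1$.

### A.1 Upper bounds

**Proof of Lemma 1.** Take $\theta=(D_0,c,f)$. The divergence is then $\log(rF)$. Summing a geometric series shows that $\{s_{c,f}\le\tau\}$ has volume at most $\lambda\tau/(1-\lambda^{-r})\le\lambda^2\tau$ at every $x$.

Condition on $D_0$. For a fixed score, the calibrated miscoverage exceeds $\alpha+\varepsilon$ with probability at most $\mathbb P(\mathrm{Bin}(N,\alpha+\varepsilon)\le k-1)$, also in the presence of ties [13]. By Hoeffding's inequality this is at most $e^{-N(\varepsilon-\varepsilon')^2/2}$. We take a union bound over the $rF$ scores.

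Choose $m$ with $\lambda^{m-1}<|S|\le\lambda^m$, and suppose $\mathcal D(A_{m,f})\ge1-\alpha-\varepsilon'$. Except with probability $e^{-N(\varepsilon-\varepsilon')^2/2}$, fewer than $k$ calibration points lie outside $A_{m,f}$. Some threshold is then at most $\lambda^m$. The selected set has volume at most $\lambda^{m+2}\le\lambda^4\,\mathrm{OPT}$. ∎

Fix $S$ as in Lemma 1, and let $\xi$ denote $y$ in the first setting and $x$ in the second. Among the held-out points in $S$, select $\xi_1,\dots,\xi_q$ greedily, with $q$ at most the dimension of $\xi$. At step $j$, take the point farthest from $W_j=\mathrm{span}(\xi_1,\dots,\xi_{j-1})$, and call its distance $\ell_j$. Let

$$R=\{z:\ \mathrm{dist}(\xi,W_j)\le\ell_j\ \text{ for all }j\le q\}.$$

If $e_1,e_2,\dots$ is the associated Gram–Schmidt basis, then $|\langle\xi,e_j\rangle|\le\ell_j$ on $R$ for $j\le q$. The selected points belong to $R$.

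**Lemma 2 (Greedy selection).** *The probability that the selection runs out of points, or that $\mathcal D(S\setminus R)>\varepsilon'$, is at most $\mathbb P(\mathrm{Bin}(n,\varepsilon')\le q-1)$. If we first move the origin to the first held-out point in $S$ and discard that point, it is at most $\mathbb P(\mathrm{Bin}(n,\varepsilon')\le q)$.*

*Proof.* We use the theorem on statistically equivalent blocks [11, 12]. Take $m$ i.i.d. points, and $q$ times remove the remaining point that maximizes a continuously distributed function. Each function may depend on the points already removed. Then the total mass of the region where some function exceeds its selected maximum has law $\mathrm{Beta}(q,m+1-q)$.

Condition on the number $m$ of held-out points in $S$, and put $t=\varepsilon'/\mathcal D(S)$. Applied to $\mathcal D(\cdot\mid S)$, the theorem gives failure probability $\mathbb P(\mathrm{Bin}(m,t)\le q-1)$. This expression equals one if $m<q$. Averaging over $m\sim\mathrm{Bin}(n,\mathcal D(S))$ proves the first claim. For the second, use

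$$\mathbb P(\mathrm{Bin}(m-1,t)\le q-1)\le\mathbb P(\mathrm{Bin}(m,t)\le q).\qquad∎$$

**Proof of the upper bounds in Theorems 1 and 2.** We construct lists, apply Lemma 1, and let $N\to\infty$ and then $\varepsilon'\uparrow\varepsilon$. Lists are padded with empty sets where necessary.

For convex sets it suffices to list boxes of volume at most $C_0v$, for a constant $C_0$. Indeed, cut each box into $h^d$ congruent cells, and list all unions of cells of volume at most $\lambda v$. The boundary of a convex subset of the box meets $O_d(h^{d-1})$ cells. For a large fixed $h$, every convex subset of volume at most $v$ is therefore contained in a listed union.

*Bounded $G_1$.* Every $S\in\mathcal S$ with $|S|\le v$ has diameter $O(v^{1/d})$. If $G$ is linear, a cube of volume $O(v)$ centered at the origin contains $S$, so $\delta_0=0$. Otherwise, center one such cube at each held-out point. One of them contains $S$ unless all $n$ points miss $S$, so $\delta_0\le\alpha^n$.

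*Arbitrary convex sets.* Suppose $0\in S$, and apply Lemma 2 with $q=d-1$. For any $y\in S$, the simplex with vertices $0,\xi_1,\dots,\xi_{d-1},y$ lies in $S$. Thus

$$\ell_1\cdots\ell_{d-1}\,|\langle y,e_d\rangle|\le d!\,v .$$

The convex set $S\cap R$ therefore lies in a box of volume $2^dd!\,v$ determined by $v$ and the selected points. We list this box for every ordered tuple of held-out points, which gives the bound $\beta_{d-1}(n)$. If $S$ need not contain the origin, we also enumerate the choice of origin. The second part of Lemma 2 gives $\beta_d(n)$.

*Regression.* Apply Lemma 2 with $q=p$, and let $(x_j,y_j)$ be the selected points. In the coordinates $\langle\cdot,e_j\rangle/\ell_j$, the vectors $x_j$ form a triangular matrix with unit diagonal and entries in $[-1,1]$. By back substitution, every $x$ occurring in $R$ can be written as $\sum_jc_jx_j$ with $\sum_j|c_j|\le2^p$.

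If $S$ has slope $a$ and width at most $v$, then $|\langle a,x_j\rangle-y_j|\le v/2$. Round these $p$ residuals to a grid of spacing $(\lambda-1)v2^{-p}$. Solving for the slope gives $\hat a$ with $|\langle\hat a-a,x\rangle|\le(\lambda-1)v/2$ on $R$. The band of width $\lambda v$ around $\hat a$ contains $S\cap R$. Enumerating tuples and grid values gives the bound $\beta_p(n)$. ∎

### A.2 Two lemmas for the lower bounds

Fix a learner of bounded divergence, and put $M=n+N$. From now on $\varepsilon'\in(\varepsilon,1-\alpha)$ and $0<2\rho<\varepsilon'-\varepsilon$. Each proof ends by letting $\rho\to0$ and then $\varepsilon'\downarrow\varepsilon$.

To remove the threshold from the analysis, define

$$C_\theta[V]=\big\{(x,y):\ |\{y':s(x,y';\theta)\le s(x,y;\theta)\}|\le V\big\}.$$

Each section of $C_\theta[V]$ is a nested union of sets of volume at most $V$, so it has volume at most $V$. It contains $C_\theta(x)$ whenever $|C_\theta(x)|\le V$.

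**Lemma 3 (Missed components).** *Let $\mathcal D=\alpha\nu_0+\sum_{j\ge1}w_j\nu_j$ be a possibly random mixture with $\mathrm{OPT}\le v$. Put $V=Kv/\rho$, and suppose $\nu_0(C_\theta[V])\le\rho$ for all $\theta$. Let $U$ be a random set of indices $j\ge1$, write $w(U)=\sum_{j\in U}w_j$, and let*

$$X=\sum_{j\in U}w_j\,\mathbb E_{\theta\sim Q}\,\nu_j(C_\theta[V]).$$

*Then*

$$\mathbb P(\text{failure})\ge\mathbb P\big(w(U)\ge\varepsilon'\big)-\frac{\mathbb EX}{\varepsilon'-\varepsilon-2\rho}.$$

*Proof.* On success, Markov's inequality bounds the probability over $(\theta,x)$ that $|C_\theta(x)|>V$ by $\rho$. Hence

$$1-\alpha-\varepsilon-\rho\ \le\ \mathbb E_Q\,\mathcal D(C_\theta[V])\ \le\ \rho+\big(1-\alpha-w(U)\big)+X .$$

Success together with $w(U)\ge\varepsilon'$ thus forces $X\ge\varepsilon'-\varepsilon-2\rho$. Apply Markov's inequality to $X$. ∎

A lower bound for a random $\mathcal D$ is also a lower bound for the worst case.

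A *ladder of height $H$* consists of the following:

- a random variable $\omega$;
- distributions $\nu_{\omega,c,j}$ with densities, indexed by a type $c$ in a fixed finite set and a level $j\in\{1,\dots,H\}$;
- a test $T(\theta,\omega;c,u)\in[0,1]$, where $u$ is one level or an increasing pair of levels.

A *configuration* assigns a type and a level to each of the $M$ sample points and specifies the arguments $(c,u)$ of the test. All its levels must be distinct. Its *value* is the mean of $T$ when $\omega$ is drawn, the sample points are drawn independently from their assigned distributions, and $\theta\sim Q$.

The *pattern* of a configuration records the types and the relative order of the levels. An *exchange* swaps, in this order, a test level and an adjacent level that belongs to a point of $D_N$.

**Lemma 4 (Calibration levels are invisible).** *For every $\rho>0$ and $L_0$ there is an $H$ with the following property. Every ladder of height $H$ has a set $J$ of at least $L_0$ levels such that two configurations with levels in $J$ have values within $\rho$ whenever their patterns differ by at most $2N$ exchanges.*

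*Proof.* Let $t\in\{1,2\}$ be the number of test levels. A pattern and an $(M+t)$-set of levels determine a configuration. Color each such set by the vector of its values over all patterns, rounded down to multiples of $\gamma>0$. The number of colors does not depend on $H$ or on the ladder. By Ramsey's theorem, for $H$ large there is a set $J$ of any prescribed size on which each pattern's value varies by at most $\gamma$.

Consider two patterns that differ by one exchange, involving calibration point $a$. Fix all the other levels near the two ends of $J$, in their prescribed order, leaving a run of $2^{h+1}$ elements of $J$ between them. Let the level $i$ of point $a$ be uniform on the $2^h$ even positions of this run.

Given $\omega$, let $\mathcal D_\omega$ be the equal mixture of the $M$ laws assigned to the sample points, where the law of point $a$ is averaged over $i$. In an i.i.d. sample from $\mathcal D_\omega$, every point comes from its own component with probability $M^{-M}$. Since divergences are nonnegative, (1) gives $\mathbb E\,\mathrm{KL}(Q\|P)\le b':=bM^M$ conditionally on this event.

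For fixed $\omega$, the prior depends only on $D_0$, so the mutual information satisfies $I(\theta;i\mid\omega,D_0)\le b'$. Since $i$ is independent of $(\omega,D_0)$,

$$I\big((\theta,\omega);i\big)\le b'.$$

Write the position of $i$ as $h$ bits. By the chain rule, there is a prefix given which the next bit has mutual information at most $b'/h$ with $(\theta,\omega)$. By Pinsker's inequality, the laws of $(\theta,\omega)$ under the two values of that bit are within $\sqrt{2b'/h}$ in total variation.

Place the moving test level at the odd position between the two corresponding groups of levels. One value of the bit then produces the first pattern, and the other produces the second. Any values of the two patterns therefore differ by at most $2\gamma+\sqrt{2b'/h}$. Choose $\gamma$ and $h$ so that $2N$ times this quantity is at most $\rho$. ∎

### A.3 Lower bounds for oracle priors

The next three constructions share a scheme. Type $0$ is a fixed distribution $\nu_0$ that ignores $\omega$ and the level. It is uniform, with $y$ spread over a set of volume $V/\rho$ for the largest $V$ used, so that $\nu_0(C_\theta[V])\le\rho$. The test is the mass that $C_\theta[V]$ gives to a component of type $c\ge1$. In each case we verify:

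$(\ast)$ The value is at most $\rho$ if the test levels lie above all sample levels of type $c$.

Take $J$ from Lemma 4, and choose consecutive blocks $J_0<J_1<\cdots$ in $J$, one per type, each of size $L\ge(M+1)^2/\rho$. The hard distribution gives mass $\alpha$ to type $0$ and divides $1-\alpha$ equally among the other types. A point of type $c$ has a level uniform on $J_c$. The probability of any coincidence among the $M$ sample levels and one further level drawn in this way is at most $\rho$.

Suppose a test level in $J_c$ lies above all held-out levels in that block. It can then be moved above all sample levels of type $c$ by exchanges. Lemma 4 and $(\ast)$ show that the original value is at most $2\rho$. If $U$ consists of such levels and is determined by the held-out levels, then $\mathbb EX\le3\rho$ in Lemma 3.

**Proof of the lower bound in Theorem 1(b).** Choose a translation vector $e$ of $G$ such that the sets $B+me$, $m\in\mathbb Z$, are disjoint. Write $\|\cdot\|_B$ for the gauge of $B$. For $j=H,\dots,1$ define

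$$R_j=1+\|e\|_B\sum_{l>j}m_l,\qquad V_j=KR_j^d/\rho,\qquad m_j=\lceil V_j/\rho\rceil .$$

Let the $\omega_j$ be independent and uniform on $\{1,\dots,m_j\}$, and put $a_j=(\omega_1+\dots+\omega_j)e$. There is one nonzero type, and its level-$j$ distribution $\nu_j$ is uniform on $a_j+B$. The set $a_u+R_uB\in\mathcal S$ contains the supports of all $\nu_j$ with $j\ge u$.

For $u<j$, use the test $\nu_j(C_\theta[V_u])$. If all type-1 sample levels are below $u$, then $\omega_u$ is independent of $\theta$ and the other coordinates of $\omega$ jointly. Averaging $\nu_j$ over $\omega_u$ gives the uniform law on $m_u$ disjoint translates of $B$. The value is at most $V_u/m_u\le\rho$, which proves $(\ast)$.

Reserve one level $u\in J$ between $J_0$ and $J_1$. Then $\mathrm{OPT}\le R_u^d$. Let $U=J_1$ if every held-out point has type $0$, and $U=\emptyset$ otherwise. In the first case both test levels, first $j$ and then $u$, can be moved to the top by at most $2N$ exchanges. So $\mathbb EX\le3\rho$ with $V=V_u$. Since $\mathbb P(w(U)\ge\varepsilon')=\alpha^n$, Lemma 3 gives the claim. ∎

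**Proof of the lower bound in Theorem 1(c).** Put $V=K/\rho$. We first show that for every convex body $E$ there is a finite set $\mathcal F\subset G_1$ with

$$\frac1{|\mathcal F|}\sum_{g\in\mathcal F}\frac{|W\cap gE|}{|E|}\le\rho\qquad\text{whenever }|W|\le V. \tag{2}$$

As $\|g\|\to\infty$ with $|\det g|=1$, the least singular value of $g$ tends to zero. Hence $|gE\cap E'|\to0$ for every bounded set $E'$. For any $m$, we can therefore choose $g_1,\dots,g_m\in G_1$ successively so that the sets $g_iE$ have pairwise intersections of volume at most $|E|/m$.

The density $f=(m|E|)^{-1}\sum_i\mathbf 1_{g_iE}$ satisfies $\int f^2\le2/(m|E|)$. By Cauchy–Schwarz, $\int_Wf\le\sqrt{2V/(m|E|)}$. This proves (2) for large $m$.

Now work backward from $j=H$, with $r_H=1$. Choose $r_j>0$ so small that $r_jB\subset g_{j+1}\cdots g_HB$ for all choices of $g_l\in\mathcal F_l$. Then take $\mathcal F_j$ from (2) with $E=r_jB$.

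Let the $\omega_j$ be independent and uniform on $\mathcal F_j$. There is one nonzero type, and $\nu_j$ is uniform on $\omega_1\cdots\omega_j(r_jB)$. All these sets lie in $\omega_1\cdots\omega_HB$, so $\mathrm{OPT}\le1$.

Use the test $\nu_u(C_\theta[V])$. If all type-1 sample levels are below $u$, then $\omega_u$ is independent of $(\theta,\omega_1,\dots,\omega_{u-1})$. Applying (2) to $W=(\omega_1\cdots\omega_{u-1})^{-1}C_\theta[V]$ proves $(\ast)$.

Let $U$ contain the levels of $J_1$ above every held-out level. As $L\to\infty$, we have $\mathbb P(w(U)\ge\varepsilon')\to(1-\varepsilon')^n$. Lemma 3 completes the proof. ∎

**Proof of the oracle lower bound in Theorem 2(a).** Choose $\varepsilon'<(1-\alpha)/p$, and put $V=6K/\rho$. Working backward, define

$$r_j=\Big(1+\sum_{l>j}m_l\Big)^{-1}\quad(0\le j\le H),\qquad m_j=\frac V{\rho r_j}\quad(1\le j\le H).$$

For types $c=1,\dots,p$, let the $\omega^c_j$ be independent and uniform on $[0,m_j]$. Put $a^c_j=\sum_{l\le j}\omega^c_l$.

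A point of type $c$ and level $j$ is drawn as follows. The coordinate $x_c$ is uniform on $[r_j,2r_j]$, and the other coordinates are uniform on $[0,r_0/p]$. The label is $y=a^c_jx_c+\zeta$, with $\zeta$ uniform on $[0,1]$. For the slope $a=(a^1_H,\dots,a^p_H)$, every such point has $|y-\langle a,x\rangle|\le3$. Hence $\mathrm{OPT}\le6$.

The test is the mass of $C_\theta[V]$ under the component $(c,u)$. If all sample levels of type $c$ are below $u$, then $\omega^c_u$ is independent of $\theta$ and the rest of $\omega$ jointly. After averaging over $\omega_u^c$, the conditional density of $y$ given $x$ is at most $1/(m_ur_u)=\rho/V$. This proves $(\ast)$.

Let $U$ contain, in each of $J_1,\dots,J_p$, the levels above all held-out levels of that block. In the limit $L\to\infty$, each block becomes an interval of mass $(1-\alpha)/p$. Scan the first block downward until a held-out point is found, then the second block, and so on, continuing in the last block if necessary. Stop when mass $\varepsilon'$ has been scanned.

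No block is exhausted, and the number of points found has law $\mathrm{Bin}(n,\varepsilon')$. Up to a null event, $w(U)\ge\varepsilon'$ exactly when fewer than $p$ points are found. Lemma 3 gives the claim. ∎

**Proof of Proposition 1.** Fix a large $\Lambda$. Let $\nu_j$ be uniform on the dilate of $B$ of volume $\Lambda^{2j}$, and let $\nu_0$ be uniform on a set of volume $\Lambda^{2H+2}$. Use the test $T(u)=\mathbf 1\{|C_\theta|\ge\Lambda^{2u-1}\}$.

In the set $J$ of Lemma 4, choose

$$J_0<J^-<\{u\}<J^+<\{u'\},$$

with each of the three blocks of size $L\ge(M+1)^2/\rho$. Give mass $\alpha$ to $\nu_0$, with levels uniform on $J_0$. Spread mass $\varepsilon'$ uniformly over $J^+$, and the rest uniformly over $J^-$. Then $\mathrm{OPT}\le\Lambda^{2u'-2}$, so success implies $\mathbb E_QT(u')\le K/\Lambda$.

A set with $T(u)=0$ has mass at most $1-\alpha-\varepsilon'+1/\Lambda$. Success therefore also implies $\mathbb E_QT(u)\ge\varepsilon'-\varepsilon-1/\Lambda$. Hence the nonnegative variable $Y=\mathbb E_Q[T(u)-T(u')]$ is at least $\varepsilon'-\varepsilon-(K+1)/\Lambda$ on success.

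Let $\mathcal E$ be the event that no held-out level lies in $J^+$. It has probability $(1-\varepsilon')^n$. On $\mathcal E$, when the sample levels are distinct, the patterns with test levels $u$ and $u'$ differ by at most $N$ exchanges. So $\mathbb E[Y\mathbf 1_{\mathcal E}]\le2\rho$. Markov's inequality shows that success on $\mathcal E$ has vanishing probability as $\rho\to0$. ∎

### A.4 Lower bounds for split priors

**Proof of the remaining lower bounds in Theorem 2.** Write a point as $(x,t)\in\mathbb R^q\times\mathbb R$. For regression, $q=p$ and $t$ is the label. For ellipsoids, $q=d-1$ and the whole vector is the label.

Draw $a\sim\mathcal N(0,\sigma^2I_q)$, and let $\zeta$ denote uniform noise on $[-1,1]$. The hard distribution has three components:

- With mass $\varepsilon'$, the law $\nu_a$: $x$ is uniform on the unit ball and $t=\langle a,x\rangle+\zeta$.
- With mass $1-\alpha-\varepsilon'$: $x$ is uniform on the ball of radius $\sigma^{-2}$ and $t=\zeta$.
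- With mass $\alpha$, the law $\nu_0$: $x$ is uniform on the unit ball and $t$ is uniform on $[-\sigma,\sigma]$.

The event $\|a\|\le\sigma^2$ has probability tending to one as $\sigma\to\infty$. On this event, the first two components lie in the band $|t-\langle a,x\rangle|\le2$ and in the ellipsoid $\|x\|^2+(t-\langle a,x\rangle)^2/4\le2$. Thus $\mathrm{OPT}\le v$ for a constant $v$. Put $V=Kv/\rho$. For large $\sigma$, we have $\nu_0(C_\theta[V])\le\rho$.

Let $\mathcal E$ be the event that at most $q-1$ held-out points come from $\nu_a$. On $\mathcal E$, choose a unit vector $e$ orthogonal to their $x$-coordinates. Given $D_0$ and its component labels, $\langle a,e\rangle$ is still $\mathcal N(0,\sigma^2)$ and independent of the rest of $a$. It is also independent of a draw from the split prior $P$.

For a fresh point from $\nu_a$ with $|\langle x,e\rangle|\ge\sigma^{-1/2}$, the conditional density of $t$ is therefore at most $\sigma^{-1/2}$. The remaining values of $x$ have vanishing probability. With $T(\theta)=\nu_a(C_\theta[V])$, we obtain in both settings

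$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbb E_PT\big]\to0\qquad\text{as }\sigma\to\infty .$$

Since $T\in[0,1]$, the Donsker–Varadhan inequality gives, for every $\kappa>0$,

$$\kappa\,\mathbb E_QT\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{\kappa T}\le\mathrm{KL}(Q\|P)+e^\kappa\,\mathbb E_PT .$$

Take $\kappa=(b+1)/\rho$ and then $\sigma$ large. By (1), $\mathbb E[\mathbf 1_{\mathcal E}\,\mathbb E_QT]\le\rho$.

Apply the argument of Lemma 3 on the event $\|a\|\le\sigma^2$, with $U$ consisting of the component $\nu_a$ on $\mathcal E$ and empty otherwise. The failure probability is at least $\mathbb P(\mathrm{Bin}(n,\varepsilon')\le q-1)$, up to terms that vanish as $\sigma\to\infty$ and $\rho\to0$. Letting $\varepsilon'\downarrow\varepsilon$ gives $\beta_q(n)$.

Enlarging $\mathcal S$ can only decrease OPT. The lower bound for ellipsoids therefore also holds for all convex bodies containing the origin. ∎
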